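\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,float}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hl}{\widehat{\ell}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\title{\bf Adversarially Perturbed Gaussian Estimation\\ is Tractable, but Only Improperly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
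\maketitle
\sloppy

\begin{abstract}
Adversarial training of the Gaussian likelihood seeks the precision matrix with the smallest log-loss when each test point may be moved within a norm ball. For $\ell_\infty$-balls this loss is NP-hard to evaluate, and it has been replaced by a surrogate. This paper determines what can be achieved for the original loss in polynomial time. For every norm and radius, a convex program turns any precision matrix estimate into an explicit log-concave density whose adversarial risk exceeds that of the best Gaussian by at most the ordinary excess risk of the estimate. If the output must be Gaussian, feature-wise perturbation gives the same guarantee for $\ell_\infty$-balls up to a factor $\sqrt{\pi/2}$ in the radius. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time precision matrix estimator achieves a smaller factor, even when the true graphical model is known, has bounded degree and is well-conditioned. The sharp factor is also found for every $\ell_p$-norm with $p>2$.
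\end{abstract}

\section{Introduction}\label{sec:intro}
A centered Gaussian distribution is determined by its precision matrix, which is usually fitted by minimizing a negative log-likelihood. Let $\x^1,\ldots,\x^n$ be independent draws from $\mathcal{N}(\bm 0,\Sigma)$ in $\R^d$, with empirical distribution $\mathbb{P}_n$. To protect the fit against small changes of the input, \citet{xie2026} proposed the adversarially perturbed problem
\begin{equation}\label{eq:xie}
\inf_{C\succ0}\left\{-\log\det C+\E_{\mathbb{P}_n}\left[\max_{\|\De\|\le\delta}(\x+\De)^\top C(\x+\De)\right]\right\}.
\end{equation}
Its objective estimates the adversarial risk
\[
R_\delta(C)=-\log\det C+\E\left[\max_{\|\De\|\le\delta}(\x+\De)^\top C(\x+\De)\right],\qquad \x\sim\mathcal N(\bm 0,\Sigma),
\]
and its target is the optimal value $R^\ast_\delta=\inf_{C\succ0}R_\delta(C)$.

For the $\ell_\infty$-norm the inner maximization is NP-hard, so \citet{xie2026} minimizes a weighted $\ell_1$ upper bound instead. This surrogate is consistent for model selection, but it comes with no comparison to $R_\delta^\ast$. Indeed, its excess adversarial risk can be of order $d\log d$ with infinite data (Example \ref{ex:surrogate}). The basic question behind \eqref{eq:xie} therefore remains: \emph{can the risk $R_\delta^\ast$ be attained in polynomial time, and from how many samples?} The same paper also asks what is gained by perturbing features rather than samples.

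We answer both questions. The answer to the first depends on whether the estimator is \emph{proper}, meaning that it returns a Gaussian density, or \emph{improper}, meaning that it may return any density.

When improper estimation is allowed, robustness costs no extra samples and only one convex program. Given any estimate $\widetilde C$ of $\Sigma^{-1}$, we construct a Gaussian with a flattened top whose log-loss $\hl$ satisfies
\[
R_\delta(\hl)-R_\delta^\ast\ \le\ R_0(\widetilde C)-R_0^\ast .
\]
This holds for every norm, radius, dimension and covariance matrix (Theorem \ref{thm:improper}). For well-conditioned graphical models of bounded degree, the excess adversarial risk per coordinate is thus $O(\log d/n)$.

When the estimator must be proper, there is a sharp computational threshold. For the $\ell_\infty$-norm, the feature-wise perturbed estimator $\hC$ is computable in polynomial time and satisfies
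\[
R_\delta(\hC)-R^\ast_{\sqrt{\pi/2}\,\delta}\ \le\ R_0(\widetilde C)-R_0^\ast
\]
(Theorem \ref{thm:proper}). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time proper estimator can replace $\sqrt{\pi/2}$ by a smaller constant, even if it is told $\Sigma$ and is allowed a small constant error per coordinate (Theorem \ref{thm:hard}). The hard models are again well-conditioned and of bounded degree.

\subsection{Related Work}
\textit{\textbf{Adversarial Training}}:

The min-max formulation is that of \citet{madry2018}. For classification, \citet{montasser2019} showed that improper learning can be statistically necessary, and our title echoes theirs. \citet{bubeck2019} constructed tasks on which robustness is computationally hard. \citet{awasthi2019} measured the price of efficiency by a loss in the radius, as we do. For proper learning of quadratic threshold functions they obtained a factor $O(\sqrt{\log d})$, together with hardness results. Here the data are Gaussian, the proper factor is determined exactly, and improper estimation removes it.

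\textit{\textbf{Precision Matrix Estimation}}:

Sparse estimators such as those analyzed by \citet{ravikumar2011}, \citet{cai2011} and \citet{xie2026} serve as inputs to our construction. Feature-wise perturbation was studied for regression by \citet{xu2008}. With a single Euclidean budget for all features, it gives the Wasserstein shrinkage estimator of \citet{nguyen2022}.

\textit{\textbf{Quadratic Maximization and Convex Geometry}}:

The constants in our thresholds are known from the problem of evaluating a \emph{given} positive semidefinite form over an $\ell_p$-ball. Semidefinite programming attains them \citep{nesterov1998,steinberg2005}, and \citet{bental2001} use the same bound for enclosing ellipsoids. \citet{briet2015} and \citet{bhattiprolu2018}, building on \citet{guruswami2016}, proved that improving them is NP-hard. We borrow their central limit test. Their theorems do not address an estimator that chooses the form itself, for reasons explained in Section \ref{sec:hard}.

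The normalization of our density rests on the functional Urysohn inequality \citep{klartag2005,rotem2012}, which we derive from the transportation inequality of \citet{talagrand1996}. Densities of the same shape appear in universal coding \citep{mourtada2023}. We are not aware of an earlier comparison between such densities and adversarially trained Gaussians.

\subsection{Notations and Definitions}
The perturbation norm is $\|\cdot\|$ and its dual is $\|\cdot\|_\ast$. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and entrywise maximum norms. The vector $\g$ is standard normal in $\R^d$. For an $\ell_p$-perturbation we put $1/p+1/q=1$ and $\gamma_q=(\E|g_1|^q)^{1/q}$, so that $\gamma_1=\sqrt{2/\pi}$ and $\gamma_2=1$.

Let $\mathcal L$ be the set of continuous functions $\ell:\R^d\to\R$ that are bounded below and satisfy
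\[
(2\pi)^{-d/2}\int e^{-\ell(\y)/2}\,d\y\le1 .
\]
Each $\ell\in\mathcal L$ defines a density proportional to $e^{-\ell/2}$, and exact normalization can only decrease $\ell$. Put
\[
R_\delta(\ell)=\E\left[\max_{\|\De\|\le\delta}\ell(\x+\De)\right].
\]
The choice $\ell(\y)=\y^\top C\y-\log\det C$ gives $R_\delta(C)$. For $\Sigma,A\succ0$, define
\[
\cE(\Sigma,A)=\tr(A^{-1}\Sigma)-\log\det(A^{-1}\Sigma)-d .
\]
This is the ordinary excess risk $R_0(A^{-1})-R_0^\ast$, and it equals $2\,\mathrm{KL}(\mathcal N(\bm0,\Sigma)\,\|\,\mathcal N(\bm0,A))$.

Finally, $\mathcal M(s,\kappa)$ is the class of covariance matrices, of any dimension, such that $I\preceq\Sigma\preceq\kappa I$ and each row of $\Sigma$ and of $\Sigma^{-1}$ has at most $s$ nonzero entries.

\subsection{Organization of this Paper}
Section \ref{sec:improper} constructs the improper estimator. Section \ref{sec:feature} treats feature-wise perturbation, and Section \ref{sec:hard} shows that it is optimal among efficient proper methods. Section \ref{sec:discussion} lists open questions. The appendix contains the longer proofs.

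\section{Improper Adversarially Perturbed Estimation}\label{sec:improper}
In this section the perturbation norm is arbitrary. The input is a pilot estimate $A\succ0$ of $\Sigma$, such as the sample covariance matrix or the inverse of a sparse precision matrix estimate.

\subsection{Tractable Formulation}
Call a norm $\omega$ on $\R^{d\times d}$ \emph{admissible} if $\omega(OL)=\omega(L)$ for every orthogonal $O$. For invertible $L$, put
\begin{equation}\label{eq:J}
J(L;A,\omega)=2\|LA^{1/2}\|_{\rm nuc}+2\omega(L)-2\log|\det L|-d,
\qquad \Phi(A,\omega)=\min_{L\succ0}J(L;A,\omega).
\end{equation}
On the positive definite cone, $J$ is strictly convex and diverges at the boundary and at infinity. It therefore has a unique minimizer $\hL$. Define
\begin{equation}\label{eq:SBb}
S=(\hL A\hL)^{1/2},\qquad B=\hL S^{-1}\hL,\qquad b=\Phi(A,\omega)-\tr S .
\end{equation}

For the improper estimator we take $\omega=\delta w$, where
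\[
w(L)=\E\|L^\top\g\|_\ast
\]
is the Gaussian width of the image of the unit ball under $L$. For the $\ell_\infty$-norm it is explicit: $w(L)=\sqrt{2/\pi}\sum_j\|L\bm e_j\|_2$. The estimator is
\begin{equation}\label{eq:ellhat}
\hl(\y)=\min_{\|\De\|\le\delta}(\y-\De)^\top B(\y-\De)+b .
\end{equation}
Its density is log-concave, constant on the perturbation ball, and has Gaussian tails. Evaluating $\hl$ is a convex problem, which for the $\ell_\infty$-norm is box-constrained least squares.

\subsection{Adversarial Robustness}
\begin{theorem}[Improper Estimation]\label{thm:improper}
For every norm, every $\delta>0$ and all $\Sigma,A\succ0$, we have $\hl\in\mathcal L$ and
\[
R_\delta(\hl)\ \le\ \tr(B\Sigma)+b\ \le\ \Phi(\Sigma,\delta w)+\cE(\Sigma,A)\ \le\ R_\delta^\ast+\cE(\Sigma,A).
\]
\end{theorem}

The minimum in \eqref{eq:ellhat} undoes any perturbation, so the worst perturbation never has to be found. The price is a larger normalizing constant. That constant is controlled by the Gaussian average $w$, which is easy to compute, and the last inequality shows that every Gaussian model pays at least as much.

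\begin{proposition}[Computation]\label{prop:compute}
Suppose that the dual norm can be evaluated to any precision in polynomial time and is within a factor $2^{\mathrm{poly}(d)}$ of the Euclidean norm. There is a randomized algorithm, polynomial in the size of $(A,\delta)$ and in $1/\epsilon$, which with probability at least $1-e^{-d}$ returns $\ell\in\mathcal L$ of the form \eqref{eq:ellhat} with
\[
R_\delta(\ell)\le R^\ast_\delta+(1+\epsilon)\cE(\Sigma,A)+\epsilon .
\]
For the $\ell_\infty$-norm no randomness is needed.
\end{proposition}

\begin{example}
Let $d=1$, $A=\Sigma=\sigma^2$ and $\rho=\sqrt{2/\pi}\,\delta$. Then $\hL=1/(\sigma+\rho)$ and
\[
R_\delta(\hl)=1+\log(\sigma^2+2\sigma\rho+\rho^2)\ <\ 1+\log(\sigma^2+2\sigma\rho+\delta^2)=R_\delta^\ast .
\]
The improper estimator can thus be strictly better than every Gaussian.
\end{example}

For the $\ell_\infty$-norm, the estimator also competes with all densities, at a constant loss in the radius.

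\begin{proposition}[Comparison with All Densities]\label{prop:all}
For the $\ell_\infty$-norm,
\[
R_\delta(\hl)\le\inf_{\ell\in\mathcal L}R_{\sqrt e\,\delta}(\ell)+\cE(\Sigma,A).
\]
\end{proposition}

\subsection{High-dimensional Consistency}
Theorem \ref{thm:improper} is deterministic, so every guarantee on the excess risk of the pilot carries over.

\begin{corollary}[Convergence Rate]\label{cor:sparse}
Let $\Sigma^{-1}$ have at most $s$ nonzero entries per row. Let $\widetilde C$ be symmetric and vanish outside the support of $\Sigma^{-1}$, with $\|\widetilde C-\Sigma^{-1}\|_{\max}\le\epsilon$ and $s\epsilon\|\Sigma\|_{\rm op}\le1/2$. With $A=\widetilde C^{-1}$, for all norms and radii,
\[
R_\delta(\hl)-R_\delta^\ast\le\|\Sigma\|_{\rm op}^2\,sd\,\epsilon^2 .
\]
\end{corollary}
\begin{proof}
The eigenvalues $t_j$ of $\Sigma^{1/2}(\widetilde C-\Sigma^{-1})\Sigma^{1/2}$ lie in $[-1/2,1/2]$. Hence $\widetilde C\succ0$ and
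$\cE(\Sigma,A)=\sum_j(t_j-\log(1+t_j))\le\sum_jt_j^2\le\|\Sigma\|_{\rm op}^2sd\epsilon^2$.
\end{proof}

Under their incoherence conditions, the estimators of \citet{ravikumar2011} and \citet[Theorem 3.4]{xie2026} are such pilots with $\epsilon=O(\sqrt{\log d/n})$, with high probability. The thresholded estimator of \citet{cai2011} is one throughout $\mathcal M(s,\kappa)$ for fixed $s$ and $\kappa$. On that class, $n\gg\log d$ samples make the excess adversarial risk per coordinate vanish.

\section{Feature-wise Perturbed Precision Matrix Estimation}\label{sec:feature}
We now require a precision matrix as the output, and consider $\ell_p$-perturbations with $2\le p\le\infty$.

\subsection{Tractable Reformulation}
Let $X\in\R^{n\times d}$ be the data matrix and $\bar A=X^\top X/n$. For $\Xi\in\R^{n\times d}$, let $\|\Xi\|_{2,p}$ be the $\ell_p$-norm of the vector of Euclidean column lengths. The feature-wise perturbed problem is
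\begin{equation}\label{eq:feature}
\inf_{C\succ0}\left\{-\log\det C+\max_{\|\Xi\|_{2,p}\le\delta\sqrt n}\ \frac1n\tr\big((X+\Xi)C(X+\Xi)^\top\big)\right\}.
\end{equation}
When $p=\infty$, each feature has its own budget, as in \citet{xu2008}. Define the admissible norm
\[
\nu(L)=\Big(\sum_{j=1}^d\|L\bm e_j\|_2^q\Big)^{1/q}.
\]

\begin{theorem}[Convex Reformulation]\label{thm:feature}
Suppose $\bar A\succ0$. Problem \eqref{eq:feature} has value $\Phi(\bar A,\delta\nu)$, and its unique solution is $\hL^2$, where $\hL$ solves \eqref{eq:J} with $A=\bar A$ and $\omega=\delta\nu$.
\end{theorem}

For any pilot $A$, we accordingly call $\hC=\hL^2$, computed with $\omega=\delta\nu$, the \emph{feature-wise estimator}. When $p=\infty$ we have $w=\sqrt{2/\pi}\,\nu$. The improper estimator \eqref{eq:ellhat} is then built from the feature-wise solution at the smaller radius $\sqrt{2/\pi}\,\delta$.

\subsection{Adversarial Robustness}
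\begin{theorem}[Proper Estimation]\label{thm:proper}
Let $2\le p\le\infty$, $\delta>0$ and $\Sigma,A\succ0$. Against sample-wise $\ell_p$-perturbations, the feature-wise estimator satisfies
\[
R_\delta(\hC)\le R^\ast_{\delta/\gamma_q}+\cE(\Sigma,A)+2\sqrt d\;\mathbb I(p<\infty).
\]
\end{theorem}

The surrogate of \citet{xie2026} has no such guarantee with any constant factor.

\begin{example}\label{ex:surrogate}
Let $p=\infty$ and $\delta=1$. With infinite data, the surrogate minimizes $\tr(C\Sigma)-\log\det C+\sum_{j,k}\lambda_{jk}|C_{jk}|$ with weights $\lambda_{jk}\ge1$. Let $H$ be the Sylvester--Hadamard matrix of order $d$, and put
\[
\Sigma=\frac{\sqrt d+1}2I+\frac{\sqrt d-1}{2\sqrt d}H .
\]
Half of its eigenvalues equal $1$ and half equal $\sqrt d$. Its off-diagonal entries are less than $1$ in absolute value, so the optimality conditions are met by a diagonal matrix. Every diagonal matrix has risk at least $d+\sum_j\log\Sigma_{jj}\ge d+d\log(\sqrt d/2)$. On the other hand, $C=\frac12(\Sigma+\alpha^2I)^{-1}$ gives
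\[
R^\ast_\alpha\le(2+\log2)d+\frac d2\log\big((1+\alpha^2)(\sqrt d+\alpha^2)\big).
\]
The surrogate therefore has excess risk at least $\frac14d\log d-O(d)$. It does worse at radius $1$ than the best Gaussian does at radius $cd^{1/4}$, for an absolute $c>0$ and large $d$.
\end{example}

\section{Computational Threshold}\label{sec:hard}
This section shows that the factor $1/\gamma_q$ in Theorem \ref{thm:proper} cannot be improved.

\begin{theorem}[Hardness of Proper Estimation]\label{thm:hard}
Let $2<p\le\infty$ and $1\le\alpha<1/\gamma_q$, and put $\delta=d^{1/p}$. There are constants $s,\kappa$ and $c>0$ with the following property. Suppose that a randomized polynomial-time algorithm, given any rational $\Sigma\in\mathcal M(s,\kappa)$, returns with probability at least $1-c$ a matrix $C\succ0$ with
\[
R_\delta(C)\le R^\ast_{\alpha\delta}+cd .
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

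For $p=\infty$ the radius is $1$. Samples can be simulated from $\Sigma$, so the theorem covers estimators that use polynomially many observations. It also shows that the outer problem in \eqref{eq:xie} is hard.

\begin{corollary}[Hardness of Training]\label{cor:train}
For $2<p\le\infty$ there is $c'>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds, for every data set, a matrix whose objective value in \eqref{eq:xie} is within $c'd$ of the infimum.
\end{corollary}

Two obstacles separate Theorem \ref{thm:hard} from the hardness of the inner maximization.

Firstly, a standard reduction may hide just one strong perturbation. An estimator can neutralize one direction at a cost of $O(1)$ in $\log\det C$, which is negligible against $d$. We need strong perturbations whose second moment is nearly isotropic on a subspace of dimension proportional to $d$. We obtain them by masking the solutions of a linear system with random signs, in the spirit of zero-knowledge proofs \citep{dwork1992}, and taking tensor powers.

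Secondly, an estimator does not report its risk, and we cannot evaluate that risk. We therefore superimpose several instances, of which at most one is satisfiable. A good estimator must shrink $C$ on the satisfiable one, so the instance that it shrinks least can be discarded.

Table \ref{tab} collects the results.

\begin{table}[H]
\centering
\begin{tabular}{c|c|c|c}
\hline
Output & $p=2$ & $2<p<\infty$ & $p=\infty$\\\hline
Precision matrix & $1$ & $1/\gamma_q$ & $\sqrt{\pi/2}$\\\hline
Any density & \multicolumn{3}{c}{$1$}\\\hline
\end{tabular}
\caption{The smallest $\alpha\ge1$ for which risk $R^\ast_{\alpha\delta}+o(d)$ at radius $\delta$ is attainable in polynomial time, given $\Sigma$ and assuming $\mathrm{NP}\ne\mathrm{RP}$}
\label{tab}
\end{table}

\section{Discussion}\label{sec:discussion}
The bound $R_\delta(\hl)\le\tr(B\Sigma)+b$ holds for every distribution with second moment $\Sigma$, but the comparison with $R_\delta^\ast$ uses Gaussian data. We do not know whether an efficient improper estimator can match the best Gaussian model under arbitrary misspecification. The proper threshold for $1<p<2$ is also open, although Theorem \ref{thm:improper} covers these norms. A third question is whether the factor $\sqrt e$ in Proposition \ref{prop:all} can be removed in polynomial time.

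\newpage
\appendix
\section{Proof of Theorem \ref{thm:improper}}
We need four lemmas. The first two hold for every admissible $\omega$, with $\hL,S,B,b$ as in \eqref{eq:SBb}.

\begin{lemma}[Optimality]\label{lem:opt}
Let $D=I-S$. Then $D$ is a subgradient of $M\mapsto\omega(M\hL)$ at $M=I$, and
\[
D\succeq0,\qquad\omega(\hL)=\tr D,\qquad\omega(M\hL)\ge\tr(MD)\quad\text{for all }M\in\R^{d\times d}.
\]
Consequently $\Phi(A,\omega)=d-2\log\det\hL$ and $b=\tr D-2\log\det\hL$.
\end{lemma}
\begin{proof}
The function $J$ is unchanged when $L$ is replaced by $OL$ with $O$ orthogonal. By the polar decomposition, $\hL$ minimizes it over all invertible matrices. Thus $M=I$ minimizes
\[
\|MS\|_{\rm nuc}-\log|\det M|+\omega(M\hL).
\]
Since $S\succ0$, the first two terms together are differentiable at $I$, with gradient $S-I$. This proves the subgradient claim. The identity $\omega(\hL)=\tr D$ and the lower bound on $\omega(M\hL)$ follow by positive homogeneity.

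For a unit vector $\bv$, take the reflection $M=I-2\bv\bv^\top$. Then $\tr D=\omega(M\hL)\ge\tr D-2\bv^\top D\bv$, so $D\succeq0$. Finally, $\Phi(A,\omega)=2\tr S+2\tr D-2\log\det\hL-d$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
For every $\Sigma\succ0$, we have $\tr(B\Sigma)+b\le\Phi(\Sigma,\omega)+\cE(\Sigma,A)$.
\end{lemma}
\begin{proof}
Let $T=(\hL\Sigma\hL)^{1/2}$ and $H=T-S$. Any $L\succ0$ can be written as $OM\hL$ with $O$ orthogonal and $M\succ0$. Lemma \ref{lem:opt} and $\|MT\|_{\rm nuc}\ge\tr(MT)$ give
\begin{equation}\label{eq:Jlower}
J(L;\Sigma,\omega)\ge2\tr\big(M(T+D)\big)-2\log\det M-2\log\det\hL-d .
\end{equation}
Minimizing over $M$ yields $\Phi(\Sigma,\omega)\ge d+2\log\det(T+D)-2\log\det\hL$.

Now $T+D=I+H$ and $\tr(B\Sigma)=\tr(S^{-1}T^2)=\tr S+2\tr H+\tr(S^{-1}H^2)$. Hence
\begin{align*}
\tr(B\Sigma)+b-\Phi(\Sigma,\omega)&\le\tr(S^{-1}H^2)+2\tr H-2\log\det(I+H)\\
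&=\tr(S^{-1}H^2)+2\cE(T+D,S+D).
\end{align*}
On the other hand, $\cE$ is invariant under congruence. Expanding $T^2=(S+H)^2$ gives
\[
\cE(\Sigma,A)=\cE(T^2,S^2)=\tr(S^{-2}H^2)+2\cE(T,S).
\]
We compare term by term. Since $S\preceq I$, we have $S^{-1}\preceq S^{-2}$. Adding independent $\mathcal N(\bm0,D)$ noise cannot increase a Kullback--Leibler divergence, so $\cE(T+D,S+D)\le\cE(T,S)$.
\end{proof}

\begin{lemma}[Lower Bound for Gaussians]\label{lem:lower}
For every $L\succ0$, we have $R_\delta(L^2)\ge J(L;\Sigma,\delta w)$.
\end{lemma}
\begin{proof}
Put $T=(L\Sigma L)^{1/2}$ and write $\x=L^{-1}T\g$. Then
\[
\|L(\x+\De)\|_2^2\ge2\g^\top(T\g+L\De)-\|\g\|_2^2 .
\]
Maximize over $\De$ and take expectations. The right-hand side becomes $2\tr T+2\delta w(L)-d$, and $\tr T=\|L\Sigma^{1/2}\|_{\rm nuc}$.
\end{proof}

\begin{lemma}[Normalization]\label{lem:normal}
For $L\succ0$, put $S_L=(LAL)^{1/2}$ and $B_L=LS_L^{-1}L$. If $b'\ge J(L;A,\delta w)-\tr S_L$, then the function \eqref{eq:ellhat} with parameters $(B_L,b')$ belongs to $\mathcal L$.
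\end{lemma}
\begin{proof}
The function equals $2V(L\y)+b'$, where
\[
V(\bm z)=\tfrac12\min_{\|\De\|\le\delta}(\bm z-L\De)^\top S_L^{-1}(\bm z-L\De).
\]
The convex conjugate of $V$ is $V^\ast(\g)=\frac12\g^\top S_L\g+\delta\|L\g\|_\ast$. Let $Z=\int e^{-V}$, and let $\bm z$ have density $e^{-V}/Z$. By \citet{talagrand1996}, $\bm z$ can be coupled with $\g$ so that $\E\|\bm z-\g\|_2^2$ is at most twice the Kullback--Leibler divergence of the law of $\bm z$ from that of $\g$. That is,
\[
\E\|\bm z-\g\|_2^2\le\E\|\bm z\|_2^2+d\log(2\pi)-2\E V(\bm z)-2\log Z .
\]
Rearranging gives
\[
2\log Z-d\log(2\pi)\le2\E[\bm z^\top\g-V(\bm z)]-d\le2\E V^\ast(\g)-d=\tr S_L+2\delta w(L)-d .
\]
The last expression is at most $b'+2\log\det L$. Since $\int e^{-V(L\y)}d\y=Z/\det L$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:improper}]
Lemma \ref{lem:normal} with $L=\hL$ shows $\hl\in\mathcal L$. By \eqref{eq:ellhat}, $\hl(\x+\De)\le\x^\top B\x+b$ whenever $\|\De\|\le\delta$, which gives the first inequality. The second is Lemma \ref{lem:stable}, and the third follows from Lemma \ref{lem:lower}.
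\end{proof}

\section{Proof of Proposition \ref{prop:compute}}
\begin{proof}
Fix a small $\tau>0$. The map $\g\mapsto\|L^\top\g\|_\ast$ has Lipschitz constant $\max_{\|\De\|\le1}\|L\De\|_2\le\sqrt{\pi/2}\,w(L)$. Average it over $O(d^2\tau^{-2}\log(1/\tau))$ independent draws. By Gaussian concentration and a $\tau$-net of the unit sphere of the norm $w$, with probability at least $1-e^{-d}$ the average is within a factor $1\pm O(\tau)$ of $w(L)$ for all $L$. Rescaling gives a computable seminorm $w'$ with $w\le w'\le(1+O(\tau))w$. For the $\ell_\infty$-norm, take $w'=w$.

By Lemma \ref{lem:opt}, $\hL^2\preceq A^{-1}$ and $d-2\log\det\hL\le J(tI;A,\delta w)$ for every $t>0$. Thus the logarithms of the eigenvalues of $\hL$ are polynomially bounded. Also $\delta w(\hL)=\tr D\le d$. The ellipsoid method, applied to \eqref{eq:J} with $\delta w'$ in place of $\omega$, therefore finds $L\succ0$ and a number $J'$ with
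\[
J(L;A,\delta w)\le J'\le\Phi(A,\delta w)+O(\tau d).
\]
Return $B_L$ and $b'=J'-\tr S_L$. Lemma \ref{lem:normal} gives $\ell\in\mathcal L$, and
\[
R_\delta(\ell)\le\tr(B_L\Sigma)+b'=J'+\tr\big(B_L(\Sigma-A)\big).
\]

Write $L=OM\hL$ as before. Inequality \eqref{eq:Jlower} with $\Sigma=A$ gives $\cE(M,I)=O(\tau d)$. Hence $L^2$ is within a factor $1\pm O(\sqrt{\tau d})$ of $\hL^2$ in the semidefinite order. Since $B_LAB_L=L^2$, we have $B_L=A^{-1/2}(A^{1/2}L^2A^{1/2})^{1/2}A^{-1/2}$. The square root is operator monotone, so $B_L$ is within the same factor of $B$.

Finally, $B\preceq\hL S^{-2}\hL=A^{-1}$ and $\tr(A^{-1}\Sigma)\le2(d+\cE(\Sigma,A))$. So the risk bound exceeds $\tr(B\Sigma)+b$ by at most $O(\sqrt{\tau d})(d+\cE(\Sigma,A))$. Take $\tau$ to be a small multiple of $\epsilon^2/d^3$.
\end{proof}

\section{Proofs of Theorems \ref{thm:feature} and \ref{thm:proper}}\label{app:feature}
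Let $\omega=\delta\nu$ and $r_j=\|\hL\bm e_j\|_2$. The norm $\nu$ is differentiable at $\hL$, so Lemma \ref{lem:opt} gives
\begin{equation}\label{eq:D}
D=\delta\|\bm r\|_q^{1-q}\,\hL\,\mathrm{diag}(r_1^{q-2},\ldots,r_d^{q-2})\,\hL\succ0 .
\end{equation}
For vectors $\bm u,\bv$ and $\bm z=\bm u+\bv$, add the inequalities $2\bm z^\top\bm u\le\bm z^\top S\bm z+\bm u^\top S^{-1}\bm u$ and $2\bm z^\top\bv\le\bm z^\top D\bm z+\bv^\top D^{-1}\bv$. Since $S+D=I$, taking $\bm u=\hL\x$ and $\bv=\hL\De$ yields
\begin{equation}\label{eq:split}
(\x+\De)^\top\hC(\x+\De)\le\x^\top B\x+\psi(\De),\qquad
\psi(\De)=\delta^{-1}\|\bm r\|_q^{q-1}\sum_jr_j^{2-q}\Delta_j^2 .
\end{equation}
H\"older's inequality bounds the last sum by $\|\bm r\|_q^{2-q}\|\De\|_p^2$. Hence
\begin{equation}\label{eq:holder}
\psi(\De)\le\delta\|\bm r\|_q=\tr D\qquad\text{whenever }\|\De\|_p\le\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:feature}]
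Let $C=L^2$ with $L\succ0$. The matrix $G=n^{-1/2}XL(L\bar AL)^{-1/2}$ has orthonormal columns, so
\[
\frac1n\|(X+\Xi)L\|_F^2\ge\frac2{\sqrt n}\langle G,(X+\Xi)L\rangle-d
=2\|L\bar A^{1/2}\|_{\rm nuc}+\frac2{\sqrt n}\langle GL,\Xi\rangle-d .
\]
The $j$th column of $GL$ has length $\|L\bm e_j\|_2$. Maximizing over $\Xi$ shows that the objective of \eqref{eq:feature} is at least $J(L;\bar A,\delta\nu)$.

Conversely, average \eqref{eq:split} over the rows of $X$ and $\Xi$, and apply \eqref{eq:holder} to the vector of column lengths of $\Xi/\sqrt n$. The objective at $\hC$ is then at most $\tr(B\bar A)+b=\Phi(\bar A,\delta\nu)$. Uniqueness follows from that of $\hL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proper}]
By \eqref{eq:split}, \eqref{eq:holder} and Lemma \ref{lem:stable},
\[
R_\delta(\hC)\le\tr(B\Sigma)+b\le\Phi(\Sigma,\delta\nu)+\cE(\Sigma,A).
\]
Put $\delta'=\delta/\gamma_q$. If $p=\infty$, then $\delta\nu=\delta'w$ and Lemma \ref{lem:lower} finishes the proof.

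If $p<\infty$, let $\sigma(L)=\max_{\|\De\|_p\le1}\|L\De\|_2$. Since $q\le2$, the Gaussian Poincar\'e inequality gives
\[
\gamma_q\nu(L)=\big(\E\|L^\top\g\|_q^q\big)^{1/q}\le\big(\E\|L^\top\g\|_q^2\big)^{1/2}\le w(L)+\sigma(L).
\]
Optimizing over scalar multiples shows that $R^\ast_{\delta'}$ is the infimum of $R_{\delta'}(L^2)$ over those $L\succ0$ with $\E\max_{\|\De\|_p\le\delta'}\|L(\x+\De)\|_2^2=d$. Such $L$ satisfy $\delta'\sigma(L)\le\sqrt d$, because $\E\x=\bm0$. Hence
\[
\Phi(\Sigma,\delta\nu)\le J(L;\Sigma,\delta'w)+2\sqrt d\le R_{\delta'}(L^2)+2\sqrt d .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:all}}
\begin{proof}
By Theorem \ref{thm:improper}, it suffices to show $R_{\sqrt e\delta}(\ell)\ge\Phi(\Sigma,\delta w)$ for every $\ell\in\mathcal L$. Let $\rho=\sqrt{2/\pi}\,\delta$, and solve \eqref{eq:J} with $A=\Sigma$ and $\omega=\delta w=\rho\nu$. With $\bm u_j=\hL\bm e_j/r_j$, formula \eqref{eq:D} at radius $\rho$ reads
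\[
S+\sum_j\rho r_j\bm u_j\bm u_j^\top=I .
\]
Write $\x=\hL^{-1}S\g$, and define
\[
\Delta_j=\sqrt e\,\rho\int_0^{\bm u_j^\top\g}e^{-z^2/2}\,dz,\qquad\text{so that }\|\De\|_\infty\le\sqrt e\,\delta .
\]
The map $\g\mapsto\hL(\x+\De)$ has Jacobian matrix $S+\sum_j\rho r_jt_j\bm u_j\bm u_j^\top$, where $\log t_j=(1-(\bm u_j^\top\g)^2)/2$. It is the gradient of a smooth strongly convex function, and hence a diffeomorphism.

We use the determinant inequality of \citet{ball1989}: if $\sum_ic_i\bm u_i\bm u_i^\top=I$ for unit vectors $\bm u_i$ and $c_i>0$, then $\det(\sum_ic_it_i\bm u_i\bm u_i^\top)\ge\prod_it_i^{c_i}$ for all $t_i>0$. Include the eigenvectors of $S$, with $t_i=1$. The log-determinant of the Jacobian is then at least $\sum_j\rho r_j\log t_j$, which has mean zero.

The differential entropy of $\x+\De$ is therefore at least $\frac d2\log(2\pi e)-\log\det\hL$. By Gibbs' inequality, $\E\ell(\x+\De)\ge d-2\log\det\hL=\Phi(\Sigma,\delta w)$.
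\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
We rely on three known results.
\begin{itemize}
\item[(H)] For each $\eta>0$, there is a polynomial-time map from Boolean formulas to systems of equations $x_ax_bx_c=\beta$ over $\{\pm1\}$ with the following property. If the formula is satisfiable, some assignment satisfies at least a fraction $1-\eta$ of the equations. Otherwise, none satisfies more than a fraction $3/4$ \citep{hastad2001}.
\item[(E)] For an absolute integer $D_1$ and every $r\ge1$, one can construct in polynomial time a $D_1$-regular bipartite multigraph with $r$ vertices on each side, in which every set $W$ of at most $r$ vertices has at least $|W|$ outgoing edges. One takes the bipartite double cover of a spectral expander \citep[Chapter 21]{arora2009}.
\item[(V)] If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$ \citep{valiant1986}.
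\end{itemize}

Put $D_0=1+3D_1$. A \emph{block system} consists of a set $\cP$ of points and a multiset $\cU$ of blocks. Each block $u$ is a set of four points with a sign $\beta_u$, and every point lies in exactly $D_0$ blocks. A function $f:\cP\to\{\pm1\}$ \emph{satisfies} $u$ if $\prod_{a\in u}f(a)=\beta_u$.

The eight satisfying sign vectors on $u$ form four antipodal pairs. Choose one vector $\chi$ from each pair, and call these the \emph{patterns} of $u$. Two patterns differ in exactly two places, so they are orthogonal. For a function $h$ from $\cP$ to a Euclidean space with norm $|\cdot|$, put
\[
\widehat h_u(\chi)=\E_{a\in u}[h(a)\chi(a)],\qquad
m_u=\sum_\chi|\widehat h_u(\chi)|^2=\E_{a\in u}|h(a)|^2 .
\]
Expectations over finite sets are uniform. A uniform point of a uniform block is uniform on $\cP$.

\begin{lemma}[Isotropic Gap Instances]\label{lem:blocks}
There is an absolute constant $\theta\in(0,1)$ such that, for each $\eta>0$, formulas can be mapped in polynomial time to block systems with the following properties.
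\begin{itemize}
\item[(a)] If the formula is satisfiable, there are a fixed $\cU'\subseteq\cU$ with $|\cU'|\ge(1-\eta)|\cU|$ and a random $f:\cP\to\{\pm1\}$ which always satisfies every block of $\cU'$ and has $\E[f(a)f(a')]=0$ for $a\ne a'$.
\item[(b)] If it is unsatisfiable, then $\E_u\sum_\chi|\widehat h_u(\chi)|^4\le\theta\,\E_um_u^2$ for every $h$ with values in any Euclidean space.
\end{itemize}
Any fixed number of formulas can be mapped to systems of equal size.
\end{lemma}

\begin{proof}
\textbf{Construction.} Start with the system from (H), with $M$ equations. Repeating all equations equally often makes $M$ the same for several formulas. Introduce two global variables $t,t'$, and a variable $y_a$ for each $x_a$. Replace each equation $x_ax_bx_c=\beta$ by
\begin{equation}\label{eq:gadget}
y_at'z_1=1,\qquad z_1y_bz_2=1,\qquad z_2y_cz_3=1,\qquad z_3tt'=\beta,
\end{equation}
with fresh variables $z_1,z_2,z_3$. The product of these four equations is the original equation for $x_a=y_at$.

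For each new equation $e$, with right-hand side $\beta_e$, take two copies $e^+$ and $e^-$. The points are $(e^\pm,i)$ for $i=0,1,2,3$. For $i\ge1$, the point $(e^\pm,i)$ is called an occurrence of the $i$th variable of $e$. The four points of each copy form an \emph{equation block} with sign $\beta_e$.

As in \citet{papadimitriou1991}, place the graph from (E) on the occurrences of each variable, with the two copies as its two sides. An edge between $(e^+,i)$ and $(\tilde e^-,j)$ gives two \emph{link blocks}. The first is
\[
\{(e^+,0),(e^+,i),(\tilde e^-,0),(\tilde e^-,j)\},
\]
with sign $1$. The second consists of the other four points of $e^+$ and $\tilde e^-$, with sign $\beta_e\beta_{\tilde e}$. Every point lies in $1+3D_1$ blocks. We have $|\cP|=32M$ and $|\cU|=8D_0M$.

\medskip\noindent\textbf{Part (a).} Fix an assignment $x$ that violates at most $\eta M$ equations. Draw $t,t'$ independently and uniformly, set $y_a=x_at$, and solve the first three equations in \eqref{eq:gadget} for $z_1,z_2,z_3$. The fourth holds exactly when $x$ satisfies the original equation. In each equation of \eqref{eq:gadget}, the three variables equal $t$, $t'$ and $tt'$ in some order, up to fixed signs.

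Let the values $f(e^\pm,0)$ be further independent uniform signs. Let $f(e^\pm,i)$ be $f(e^\pm,0)$ times the $i$th variable of $e$. The values of $f$ are then pairwise uncorrelated. A block is satisfied unless it contains a point of a violated equation. At most $8\eta MD_0=\eta|\cU|$ blocks do so.

\medskip\noindent\textbf{Part (b).} We first show that, for an absolute $K_1$ and every $\phi:\cP\to\R$,
\begin{equation}\label{eq:poincare}
\E_a|\phi(a)-\E\phi|\le K_1\E_u\osc_u\phi,\qquad\osc_u\phi=\max_u\phi-\min_u\phi .
\end{equation}
Call $(e^\pm,0)$ a base point if $e$ contains $t$. Let $\mu$ be a median of $\phi$ on the base points. Each edge of the expander for $t$ puts two base points in a common link block. Applying (E) to level sets gives $\sum_{a\text{ base}}|\phi(a)-\mu|\le\sum_u\osc_u\phi$.

Every point is joined to a base point by a chain of at most four blocks, through links for $z_1,z_2,z_3$ and an equation block. Degrees are bounded, so each block and each base point is used by a bounded number of chains. Thus $\sum_a|\phi(a)-\mu|$ is at most a constant times $\sum_u\osc_u\phi$, which proves \eqref{eq:poincare}.

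Fix $\tau\in(0,1/10]$. Call $u$ \emph{pure} if $|\widehat h_u(\chi)|^2>(1-\tau^2)m_u$ for some $\chi$. In that case, Parseval's identity gives $|h(a)-\chi(a)\widehat h_u(\chi)|\le2\tau\sqrt{m_u}$ for $a\in u$. Therefore, for $a,a'\in u$,
\begin{equation}\label{eq:pure}
\mathrm{sign}\langle h(a),h(a')\rangle=\chi(a)\chi(a'),\qquad
\osc_u|h|^4\le\big((1+2\tau)^4-(1-3\tau)^4\big)m_u^2\le25\tau m_u^2 .
\end{equation}

Label the occurrence $(e^\pm,i)$ by the sign of $\langle h(e^\pm,0),h(e^\pm,i)\rangle$, using $1$ if this vanishes. Give each variable its majority label. By \eqref{eq:pure}, an expander edge with unequal labels has an impure first link block. By (E), the number of occurrences that disagree with their variable is at most the number of impure link blocks. The labels in a pure equation block satisfy its equation.

The number of violated equations in \eqref{eq:gadget} is therefore at most the number of impure blocks. By (H) it is at least $M/4$. Hence a fraction at least $c_1=1/(32D_0)$ of the blocks is impure.

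Put $\phi=|h|^4$, $Z=\E\phi$ and $Y=\E_u[m_u^2\,\mathbb I(u\text{ impure})]$. Jensen's inequality gives $\E_um_u^2\le Z$, and $\phi\le16m_u^2$ on every block $u$. By \eqref{eq:poincare} and \eqref{eq:pure},
\[
c_1Z\le\E_u\big[\mathbb I(u\text{ impure})\,\E_{a\in u}\phi(a)\big]+\E_a|\phi(a)-Z|\le16Y+K_1(16Y+25\tau Z).
\]
Choose $\tau$ with $25K_1\tau\le c_1/2$. Then $Y\ge c_2Z\ge c_2\E_um_u^2$, where $c_2=c_1/(32(1+K_1))$. The sum $\sum_\chi|\widehat h_u(\chi)|^4$ is at most $m_u^2$ on every block, and at most $(1-\tau^2)m_u^2$ on impure ones. So (b) holds with $\theta=1-c_2\tau^2$.
\end{proof}

We next pass to tensor powers. Identify $U=(u_1,\ldots,u_N)\in\cU^N$ with the box $u_1\times\cdots\times u_N\subseteq\cP^N$. Its $4^N$ patterns are the products $\chi=\chi_1\otimes\cdots\otimes\chi_N$. For $f:\cP^N\to\R$, put $\widehat f_U(\chi)=\E_{a\in U}[f(a)\chi(a)]$. The norms $\|\cdot\|_{L_r}$ refer to uniform probability measures.

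\begin{lemma}[Amplification]\label{lem:tensor}
Let $1\le q<2$. There are numbers $\epsilon_N\to0$, depending only on $q$ and $N$, such that in case (b) of Lemma \ref{lem:blocks}, every $f:\cP^N\to\R$ satisfies
\[
\Big(\E_U\max_\chi|\widehat f_U(\chi)|^q\Big)^{1/q}\le\epsilon_N\|f\|_{L_2}.
\]
\end{lemma}
\begin{proof}
For $0\le i\le N$, define
\[
\Psi_i=\E_U\sum_{\chi_1,\ldots,\chi_i}\Big(\sum_{\chi_{i+1},\ldots,\chi_N}\widehat f_U(\chi)^2\Big)^2 .
\]
Fix $i\ge1$, the blocks $u_j$ for $j\ne i$, and the patterns $\chi_1,\ldots,\chi_{i-1}$. Apply Lemma \ref{lem:blocks}(b) to the vector-valued function
\[
h(a_i)=\Big(\E_{a_j\in u_j,\,j\ne i}\Big[f(a_1,\ldots,a_N)\prod_{j\ne i}\chi_j(a_j)\Big]\Big)_{\chi_{i+1},\ldots,\chi_N}.
\]
Summing over the fixed patterns and averaging over the fixed blocks gives $\Psi_i\le\theta\Psi_{i-1}$. By Parseval's identity and Jensen's inequality, $\Psi_0\le\E f^4$. Hence $\E_U\sum_\chi\widehat f_U(\chi)^4\le\theta^N\E f^4$ for every $f$.

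Now let $\|f\|_{L_2}=1$, and split $f$ into its parts on $\{|f|\le\tau\}$ and $\{|f|>\tau\}$. By the bound just proved, the first part contributes at most $(\theta^N\tau^2)^{1/4}$. The second contributes at most its $L_q$-norm, which is at most $\tau^{1-2/q}$. Take $\tau=\theta^{-N/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We proceed in five steps.

\medskip\noindent\textbf{Step 1: constants.}

Choose $\epsilon>0$ with $\lambda=\alpha(\gamma_q+4\epsilon)<1$, and put $\zeta=-\log\lambda$. There is $K$ such that, for independent uniform signs $\sigma_i$ and every finite real vector $\bm a$,
\begin{equation}\label{eq:clt}
\Big(\E\Big|\sum_ia_i\sigma_i\Big|^q\Big)^{1/q}\le(\gamma_q+\epsilon)\|\bm a\|_2+K\|\bm a\|_\infty .
\end{equation}
Indeed, if $\|\bm a\|_\infty\le\|\bm a\|_2/K$ and $K$ is large, the first term suffices by the central limit theorem and uniform integrability. Otherwise the left-hand side is at most $\|\bm a\|_2\le K\|\bm a\|_\infty$.

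Put $K'=K^2/\epsilon^2$, and choose an integer $m\ge2$ with $\log(1+K')\le m\zeta/4$. Then choose $N$ so that
\[
K\sqrt m\,\epsilon_N\le\epsilon\qquad\text{and}\qquad\Lambda:=(D_0/4)^N2^{m4^N}\ge m/\epsilon^2 .
\]
A small rational $\xi>0$ and then a large integer $\kappa$ are chosen below. Set $\eta=\xi/(ND_0)$. None of the earlier constants depends on $\eta$.

\medskip\noindent\textbf{Step 2: the Gaussian model.}

Take $m$ formulas and their block systems, of equal size. Index the blocks of all systems by one set $\cU$, and number the patterns of each box by $1,\ldots,4^N$. Put $k_0=|\cP|^N$ and $k=mk_0$. Identify $\R^k$ with tuples $f=(f_1,\ldots,f_m)$, where $f_i$ is a function on the $N$th power of the $i$th point set.

The coordinates of $\R^d$ are the pairs $(U,\sigma)$ with $U\in\cU^N$ and $\sigma\in\{\pm1\}^{m\times4^N}$. Thus $d=\Lambda k_0$ and $k/d=m/\Lambda\le\epsilon^2$. Define $F:\R^k\to\R^d$ by
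\[
(Ff)(U,\sigma)=\sum_{i=1}^m\sum_\chi\sigma_{i,\chi}\,\widehat{(f_i)}_U(\chi).
\]
Parseval's identity gives, for each $U$,
\begin{equation}\label{eq:parseval}
\E_\sigma(Ff)(U,\sigma)^2=\sum_i\E_{a\in U}f_i(a)^2,
\end{equation}
where the $i$th term uses the box $U$ of the $i$th system. Hence $F^\top F=\Lambda I$. The columns $\bv_{i,a}$ of $F/\sqrt\Lambda$ are orthonormal, and $P=FF^\top/\Lambda$ projects onto their span. Let $P_i$ project onto the span of those with first index $i$. Define
\[
\Sigma=P+\kappa(I-P),\qquad\text{so that}\qquad\Sigma^{-1}=P+\kappa^{-1}(I-P).
\]
Each row of $F$ has at most $m4^N$ nonzero entries, and each column has at most $D_0^N2^{m4^N}$. So $\Sigma\in\mathcal M(s,\kappa)$ for a constant $s$. It is rational and computable in polynomial time.

In Steps 3 and 4, suppose that formula $j$ is satisfiable and the others are not. We compare risks with
\[
R^\circ=d+k\log(d/k)+(d-k)\log\kappa .
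\]

\medskip\noindent\textbf{Step 3: upper bound on $R^\ast_{\alpha\delta}$.}

Let $\bv=Ff$. Then $\|f_i\|_{L_2}=\|P_i\bv\|_2/\sqrt d$. Apply \eqref{eq:clt} for each $U$, and then Minkowski's inequality. Use Lemma \ref{lem:tensor} for $i\ne j$ and Parseval's identity for $i=j$. This gives
\[
\sqrt d\,\|\bv\|_{L_q}\le(\gamma_q+\epsilon)\|\bv\|_2+K\|P_j\bv\|_2+K\epsilon_N\sum_{i\ne j}\|P_i\bv\|_2
\le(\gamma_q+2\epsilon)\|\bv\|_2+K\|P_j\bv\|_2 .
\]
By the Cauchy--Schwarz inequality, this is at most $(\gamma_q+3\epsilon)(\bv^\top Q\bv)^{1/2}$, where $Q=P+K'P_j$.

If $\|\De\|_p\le\alpha d^{1/p}$, then $\bv^\top\De\le\alpha d\|\bv\|_{L_q}$. Taking $\bv=Q^+\De$, with $Q^+$ the pseudoinverse, we obtain
\[
\De^\top Q^+\De\le\alpha^2(\gamma_q+3\epsilon)^2d .
\]
We also have $\E[\x^\top Q^+\x]\le k\le\epsilon^2d$ and $\|\De\|_2\le\alpha\sqrt d\le2\sqrt d$. With maxima over $\|\De\|_p\le\alpha\delta$, Minkowski's inequality yields
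\[
\E\max_{\De}(\x+\De)^\top Q^+(\x+\De)\le\lambda^2d,\qquad
\frac1\kappa\E\max_{\De}\|(I-P)(\x+\De)\|_2^2\le d-k+\frac{8d}{\sqrt\kappa}.
\]
Now use $C=k(\lambda^2d)^{-1}Q^++\kappa^{-1}(I-P)$. For all large $\kappa$,
\begin{equation}\label{eq:upper}
R^\ast_{\alpha\delta}\le R^\circ-2\zeta k+k_0\log(1+K')+\frac{8d}{\sqrt\kappa}\le R^\circ-\frac32\zeta k .
\end{equation}

\medskip\noindent\textbf{Step 4: a good matrix identifies an unsatisfiable formula.}

For $C\succ0$, let $T_i(C)$ be the sum of the $\lceil(1-\xi)k_0\rceil$ smallest of the $k_0$ numbers $\bv_{i,a}^\top C\bv_{i,a}$. These sums are computable from $C$ in polynomial time. We claim that
\begin{equation}\label{eq:claim}
T_j(C)=\max_iT_i(C)\quad\Longrightarrow\quad R_\delta(C)\ge R^\circ-\tfrac12\zeta k .
\end{equation}

Let $f_j$ be the tensor product of $N$ independent copies of the random function in Lemma \ref{lem:blocks}(a). Its values are pairwise uncorrelated signs. Put $f_i=0$ for $i\ne j$. Let $\Pi$ project onto the coordinates $(U,\sigma)$ with $U\in(\cU')^N$. Define $\De=\Pi Ff$, independently of $\x$. On each box of $(\cU')^N$, the function $f_j$ is a pattern up to sign. Hence $\De\in\{0,\pm1\}^d$ and $\|\De\|_p\le\delta$. Moreover,
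\[
\E[\De\De^\top]\preceq\Pi FF^\top\Pi\preceq\Lambda I .
\]

By \eqref{eq:parseval}, $F^\top\Pi F$ is diagonal. Its entry at $(j,a)$ equals $\Lambda$ unless some coordinate of $a$ lies in a block outside $\cU'$. This exception affects a fraction at most $ND_0\eta=\xi$ of the points $a$. Thus the variables $\bv_{i,a}^\top\De$ have a diagonal second moment matrix, and at least $(1-\xi)k_0$ of those with $i=j$ have second moment $\Lambda$. Under the hypothesis of \eqref{eq:claim},
\[
\E[\De^\top PCP\De]\ge\Lambda T_j(C)\ge\frac dk\sum_iT_i(C).
\]
Since $C\succ0$, we also have
\[
\De^\top C\De\ge(1-\xi)\De^\top PCP\De-\xi^{-1}\De^\top(I-P)C(I-P)\De .
\]
Combining these bounds gives
\begin{align*}
R_\delta(C)&\ge-\log\det C+\tr(C\Sigma)+\E[\De^\top C\De]\\
&\ge-\log\det C+\tr(CP)+(\kappa-\Lambda/\xi)\tr\big(C(I-P)\big)+(1-\xi)\frac dk\sum_iT_i(C).
\end{align*}

Extend the $\bv_{i,a}$ to an orthonormal basis of $\R^d$. By Hadamard's inequality, the last expression is at least a sum of terms $\mu z-\log z$, one for each diagonal entry $z$ of $C$ in this basis. The coefficient $\mu$ is $\kappa-\Lambda/\xi$ for $d-k$ entries, $1+(1-\xi)d/k$ for at least $(1-\xi)k$ entries, and $1$ for the rest. Take $\kappa>\Lambda/\xi$. Since $\mu z-\log z\ge1+\log\mu$,
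\[
R_\delta(C)\ge d+(d-k)\log(\kappa-\Lambda/\xi)+(1-\xi)k\log\big((1-\xi)d/k\big).
\]
The ratio $d/k=\Lambda/m$ is already fixed. Choosing $\xi$ small and then $\kappa$ large proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 5: solving satisfiability.}

Choose $0<c<\min\{\zeta m/\Lambda,\,1/(2m)\}$, and suppose that the algorithm in the theorem exists. Given $m$ formulas of which at most one is satisfiable, run it on $\Sigma$ and record an index that maximizes $T_i(C)$. If formula $j$ is satisfiable, then \eqref{eq:upper}, \eqref{eq:claim} and $cd<\zeta k$ show that $j$ is recorded with probability at most $1/(2m)$.

Repeat this $r$ times and select the most frequent index, which has frequency at least $1/m$. By Hoeffding's inequality, the selected formula is unsatisfiable except with probability $e^{-r/(2m^2)}$.

We finish by pruning, as for selective sets \citep{selman1979}. Let $\varphi$ have exactly one satisfying assignment. Maintain a list of fewer than $m$ distinct assignments to an initial segment of its variables, starting with the empty assignment. Extend each member in both ways by one variable. While the list has at least $m$ members, apply the selection procedure to $m$ of the corresponding restrictions of $\varphi$, and delete the selected member.

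At most one restriction is satisfiable, and there are polynomially many calls. With $r$ polynomial, the correct assignment survives with probability at least $2/3$. It is found by checking the final list. By (V), $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Proof of Corollary \ref{cor:train}}
\begin{proof}
Take $s,\kappa$ and $c<1$ from Theorem \ref{thm:hard} with $\alpha=1$, and put $c'=c/2$. Given $\Sigma\in\mathcal M(s,\kappa)$, simulate $n$ samples, rounded to polynomially many digits. Let $v(C)$ and $v_n(C)$ be the population and empirical means of $\max_{\|\De\|_p\le\delta}(\x+\De)^\top C(\x+\De)$.

This maximum is positively homogeneous in $C$, and it is $(\|\x\|_2+\sqrt d)^2$-Lipschitz in the spectral norm. Also $v(C)\ge\tr C$. Fix $\tau=c/14$, and apply Bernstein's inequality on a net of $\{C\succeq0:\tr C=1\}$. For some $n=\mathrm{poly}(d)$, with probability at least $1-c$, we obtain $|v_n(C)-v(C)|\le\tau v(C)$ for all $C\succeq0$.

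On this event, rescaling $C$ shows that the infimum in \eqref{eq:xie} is at most $R_\delta^\ast+\tau d$. Suppose $C$ is within $c'd$ of that infimum, and put $u=v_n(C)/d$. Comparison with $C/u$ gives $u-1-\log u\le c'$, so $u\le3$ and $v(C)-v_n(C)\le6\tau d$. Therefore
\[
R_\delta(C)\le R_\delta^\ast+(c'+7\tau)d=R_\delta^\ast+cd,
\]
and Theorem \ref{thm:hard} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Arora and Barak(2009)]{arora2009} Arora, S. and Barak, B. (2009). \emph{Computational Complexity: A Modern Approach}. Cambridge University Press.

\bibitem[Awasthi et~al.(2019)]{awasthi2019} Awasthi, P., Dutta, A., and Vijayaraghavan, A. (2019). On robustness to adversarial examples and polynomial optimization. In \emph{NeurIPS}. arXiv:1911.04681.

\bibitem[Ball(1989)]{ball1989} Ball, K. (1989). Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376. Springer.

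\bibitem[Ben-Tal and Nemirovski(2001)]{bental2001} Ben-Tal, A. and Nemirovski, A. (2001). \emph{Lectures on Modern Convex Optimization}. SIAM.

\bibitem[Bhattiprolu et~al.(2018)]{bhattiprolu2018} Bhattiprolu, V., Ghosh, M., Guruswami, V., Lee, E., and Tulsiani, M. (2018). Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425.

\bibitem[Bri\"et et~al.(2015)]{briet2015} Bri\"et, J., Regev, O., and Saket, R. (2015). Tight hardness of the non-commutative Grothendieck problem. In \emph{FOCS}. arXiv:1412.4413.

\bibitem[Bubeck et~al.(2019)]{bubeck2019} Bubeck, S., Lee, Y.~T., Price, E., and Razenshteyn, I. (2019). Adversarial examples from computational constraints. In \emph{ICML}.

\bibitem[Cai et~al.(2011)]{cai2011} Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106:594--607.

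\bibitem[Dwork et~al.(1992)]{dwork1992} Dwork, C., Feige, U., Kilian, J., Naor, M., and Safra, M. (1992). Low communication 2-prover zero-knowledge proofs for NP. In \emph{CRYPTO}.

\bibitem[Guruswami et~al.(2016)]{guruswami2016} Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Transactions on Algorithms}, 12(1).

\bibitem[H{\aa}stad(2001)]{hastad2001} H{\aa}stad, J. (2001). Some optimal inapproximability results. \emph{Journal of the ACM}, 48:798--859.

\bibitem[Klartag and Milman(2005)]{klartag2005} Klartag, B. and Milman, V.~D. (2005). Geometry of log-concave functions and measures. \emph{Geometriae Dedicata}, 112:169--182.

\bibitem[Madry et~al.(2018)]{madry2018} Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. (2018). Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}.

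\bibitem[Montasser et~al.(2019)]{montasser2019} Montasser, O., Hanneke, S., and Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}. arXiv:1902.04217.

\bibitem[Mourtada(2023)]{mourtada2023} Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

\bibitem[Nesterov(1998)]{nesterov1998} Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9:141--160.

\bibitem[Nguyen et~al.(2022)]{nguyen2022} Nguyen, V.~A., Kuhn, D., and Mohajerin Esfahani, P. (2022). Distributionally robust inverse covariance estimation: The Wasserstein shrinkage estimator. \emph{Operations Research}, 70:490--515.

\bibitem[Papadimitriou and Yannakakis(1991)]{papadimitriou1991} Papadimitriou, C.~H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43:425--440.

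\bibitem[Ravikumar et~al.(2011)]{ravikumar2011} Ravikumar, P., Wainwright, M.~J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics}, 5:935--980.

\bibitem[Rotem(2012)]{rotem2012} Rotem, L. (2012). On the mean width of log-concave functions. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2050. Springer.

\bibitem[Selman(1979)]{selman1979} Selman, A.~L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. \emph{Mathematical Systems Theory}, 13:55--65.

\bibitem[Steinberg(2005)]{steinberg2005} Steinberg, D. (2005). \emph{Computation of Matrix Norms with Applications to Robust Optimization}. Master's thesis, Technion.

\bibitem[Talagrand(1996)]{talagrand1996} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis}, 6:587--600.

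\bibitem[Valiant and Vazirani(1986)]{valiant1986} Valiant, L.~G. and Vazirani, V.~V. (1986). NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93.

\bibitem[Xie(2026)]{xie2026} Xie, Y. (2026). Adversarially perturbed precision matrix estimation. arXiv:2601.06807.

\bibitem[Xu et~al.(2008)]{xu2008} Xu, H., Caramanis, C., and Mannor, S. (2008). Robust regression and Lasso. In \emph{NeurIPS}.
\end{thebibliography}
\end{document}
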